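\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A note on the inverse covariance\\ in stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A_t$ be the covariance process of stochastic localization, started
from an isotropic log-concave measure. Klartag and Lehec recently deduced
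the slicing theorem from a lower bound on $\E\log\det A_t$. Using the KLS
theorem, we prove a bound that holds in each direction separately:
$\E A_t^{-1}\preceq(1+Ct)^2\,\id$, with $C$ universal. The exponent $2$
is optimal for a dimension-free bound, already for convex bodies, although
the determinant suggests the exponent $1$. We also obtain a monotonicity
formula for $A_t^{-1}$ and a Poincar\'e inequality for the tilt in the
Fisher metric.
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with a log-concave density, and let
$\mu$ be its law. Stochastic localization, introduced by
Eldan~\cite{Eldan}, may be described as the observation of
\[
\theta_t=tX+W_t,\qquad t\geq0,
\]
where $(W_t)$ is an independent standard Brownian motion. We write $\mu_t$
for the law of $X$ given the observations up to time $t$, and $A_t$ for
the covariance matrix of $\mu_t$. One always has $A_t\preceq t^{-1}\id$ in
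the order of symmetric matrices. For the standard Gaussian measure,
$A_t=(1+t)^{-1}\id$.

Assume that $\mu$ is isotropic, that is, centered with identity
covariance. Applications of the process have mostly called for upper
bounds on $A_t$, such as Guan's estimate $\E\tr A_t^2\leq Cn$~\cite{Guan}.
The short proof of the slicing theorem by Klartag and Lehec~\cite{KL} rests
instead on a lower bound. For the uniform measure on an isotropic convex
body, they show that
\begin{equation}\label{eq:KL}
\E\tr\log A_t\geq-5nt.
\end{equation}
This is an average over all directions, and it says little about any one
of them. We ask how fast $\mu_t$ can collapse along a single unit vector
$e$. The relevant quantity is
\begin{equation}\label{eq:residual}
\frac1{\langle A_t^{-1}e,e\rangle}
=\min\bigl\{\langle A_tv,v\rangle:\ \langle v,e\rangle=1\bigr\}.
\end{equation}
It is the mean square distance, measured along $e$, from $\mu_t$ to the
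hyperplane that fits it best. This hyperplane is allowed to depend on the
observations.

The lower bounds known to us are all consistent with the Gaussian rate
$1/t$. The Kannan--Lov\'asz--Simonovits (KLS) conjecture, now a theorem of
Balasubramanian and Kasiviswanathan~\cite{BaKa}, of Bizeul, Klartag and
Lehec~\cite{BKL}, and of Song and Zhang~\cite{SZ}, bounds the Poincar\'e
constant $C_P(\mu)$ by a universal constant. An inequality of Klartag and
Ordentlich~\cite{KO} gives $\E A_t\succeq(1+C_P(\mu)t)^{-1}\id$, which
settles the case where $v$ in~\eqref{eq:residual} is fixed in advance.
Lower bounds on the whole matrix $A_t$ appear in the work of Bizeul and
Klartag~\cite{BK} and of Bizeul~\cite{Bizeul} on mean norms, but for times
that tend to zero with the dimension. It turns out that choosing the
hyperplane after the observation can gain one power of $t$, and no more.

\begin{theorem}[Inverse covariance]\label{thm:main}
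There is a universal constant $C$ such that, for every isotropic
log-concave probability measure on $\R^n$ and every $t\geq0$,
\[
\E A_t^{-1}\preceq(1+Ct)^2\,\id.
\]
Conversely, for every $t\geq0$, the supremum of $\|\E A_t^{-1}\|_{\op}$
over the uniform measures on isotropic convex bodies of all dimensions is
at least $(1+t)^2$.
\end{theorem}

Thus, when $X$ is seen through Gaussian noise of size
$\sigma=t^{-1/2}\leq1$, its conditional law typically has thickness at
least $c\sigma^2$ along any given direction. This order is attained by a
body bounded by two paraboloids. By Jensen's inequality, the theorem gives
$\E\log A_t\succeq-2\log(1+Ct)\,\id$, so that~\eqref{eq:KL} holds without
the trace, at the cost of a larger constant. The KLS theorem is an input of
the proof. This cannot be avoided, since the case $t=1$ of
Theorem~\ref{thm:main} implies it in turn (Remark~\ref{rem:KLS}).

The exponent $2$ comes from the following monotonicity formula, whose proof
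is elementary.

\begin{theorem}\label{thm:monotone}
Let $\mu$ be log-concave and compactly supported. For $t>0$, the
matrix-valued process $t^{-2}(A_t^{-1}-t\,\id)$ is a supermartingale, and
$\log\det(tA_t)$ is a submartingale.
\end{theorem}

Using~\eqref{eq:KL} up to time $1/5$ and the second assertion afterwards,
we get $\E\log\det A_t\geq-n\log(1+14t)$ for isotropic convex bodies. The
faster collapse in Theorem~\ref{thm:main} is therefore invisible to the
determinant.

Theorem~\ref{thm:monotone} degenerates at $t=0$, and the main work is to
leave the origin with no dependence on the dimension. The drift of
$A_t^{-1}$ involves the large eigenvalues of $A_t$, which may be of order
$1/t$. We show that $A_t$ nevertheless acts as a bounded quadratic form on
vector fields that vary slowly with $\theta_t$. The same estimate yields a
Poincar\'e inequality for $\theta_t$ in the metric $A_t$, which is the
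Fisher metric of the exponential family to which $\mu_t$ belongs.

\begin{theorem}\label{thm:poincare}
Let $\mu$ be log-concave and let $t>0$. For every locally Lipschitz
function $u$ such that $u(\theta_t)$ is square-integrable,
\[
\var u(\theta_t)\leq17\,C_P(\mu)\,t\;
\E\bigl\langle A_t^{-1}\nabla u(\theta_t),\nabla u(\theta_t)\bigr\rangle.
\]
\end{theorem}

Section~\ref{sec:prelim} collects the moment bounds that we need and
derives Theorem~\ref{thm:monotone}. Section~\ref{sec:hardy} contains the
quadratic form estimate and the proof of Theorem~\ref{thm:poincare}.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

All log-concave measures below are probability measures with a density. We
write $\|\cdot\|$ for the Hilbert--Schmidt norm of a matrix or a tensor,
and $(e_k)$ for the standard basis.

\paragraph{Cumulants of order three and four.}
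Let $C_P(\mu)$ be the least constant such that
$\var_\mu f\leq C_P(\mu)\int|\nabla f|^2d\mu$ for all locally Lipschitz
$f$. We use two recent results on an isotropic log-concave vector $Y$ with
law $\nu$. The first is the KLS theorem~\cite{BaKa,BKL,SZ}: for a universal
constant $P$,
\begin{equation}\label{eq:KLS}
C_P(\nu)\leq P.
\end{equation}
The second is due to Letwin~\cite{Letwin}; see also~\cite{Bizeul}, where it
is derived by the method of Chen and Klartag. For every symmetric matrix
$S$,
\begin{equation}\label{eq:quadratic}
\var\langle SY,Y\rangle\leq8\|S\|^2.
\end{equation}
Put $T_w=\E[\langle Y,w\rangle\,Y\otimes Y]$ and $T_k=T_{e_k}$. As
in~\cite[Theorem 2]{KL}, the choice $S=T_w$ gives
\begin{equation}\label{eq:k3}
\|T_w\|^2=\sum_k|T_kw|^2\leq8|w|^2,
\qquad\text{that is,}\qquad\sum_kT_k^2\preceq8\,\id.
\end{equation}
The fourth cumulant of $Y$ is the tensor
$K_{ijkl}=\E Y_iY_jY_kY_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}
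-\delta_{il}\delta_{jk}$. Writing $K_{w,k}$ for the matrix
$K(w,e_k,\cdot,\cdot)$, we have
\begin{equation}\label{eq:k4}
\sum_k\|K_{w,k}\|^2\leq72P\,|w|^2.
\end{equation}
Bounds of this type are part of~\cite{BaKa,BKL,SZ}. To check this one, let
$S=K(w,\cdot,\cdot,\cdot)$ and
$f(y)=\sum S_{jkl}y_jy_ky_l-3\sum S_{jjl}y_l$. Then
$\E[\langle Y,w\rangle f(Y)]=\|S\|^2$ and
$\partial_kf(y)=3(\langle K_{w,k}y,y\rangle-\tr K_{w,k})$.
By~\eqref{eq:KLS} and~\eqref{eq:quadratic},
$\|S\|^4\leq|w|^2\var f(Y)\leq72P|w|^2\|S\|^2$.

\paragraph{Uniformly log-concave measures.}
A density $\e^{-V}$ is $t$-uniformly log-concave if $V(x)-t|x|^2/2$ is
convex. Its Poincar\'e constant is then at most $1/t$, and its covariance
is at most $t^{-1}\id$, by the Brascamp--Lieb inequality~\cite{BL}. For
such measures we need a third-moment bound in which only one index is
normalized by the covariance. The proof rotates two independent copies, a
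device that goes back to Brascamp and Lieb; see the introduction
of~\cite{Ammari} for its role in the Gaussian (B)-inequality.

\begin{proposition}\label{prop:third}
Let $Y$ be centered and $t$-uniformly log-concave, with covariance $A$, and
let $H_k=\E[Y_k\,Y\otimes Y]$. Then
\begin{equation}\label{eq:third}
\sum_kH_kA^{-1}H_k\preceq\frac2t\,A-2A^2.
\end{equation}
\end{proposition}

\begin{proof}
Put $H_v=\sum_kv_kH_k$. The symmetry of the third moments gives
$H_kv=H_ve_k$, so that
\begin{equation}\label{eq:symmetry}
\sum_k\langle H_kA^{-1}H_kv,v\rangle=\|H_vA^{-1/2}\|^2.
\end{equation}
Let $Y'$ be an independent copy of $Y$, and set $S=(Y+Y')/\sqrt2$ and
$D=(Y-Y')/\sqrt2$. Given $S$, the law of $D$ is even and $t$-uniformly
log-concave. Hence $\Gamma=\E[D\otimes D\mid S]$ satisfies
$0\preceq\Gamma\preceq t^{-1}\id$. As $Y$ is centered, expanding the
products gives
\[
\E\Gamma=A,\qquad\E[S_k\Gamma]=H_k/\sqrt2.
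\]
The coordinates of $A^{-1/2}S$ are centered and orthonormal in $L^2$.
Bessel's inequality, applied to each coordinate of $(\Gamma-A)v$, yields
\[
\frac12\|H_vA^{-1/2}\|^2\leq\E|(\Gamma-A)v|^2
=\E\langle\Gamma^2v,v\rangle-|Av|^2
\leq\frac1t\langle Av,v\rangle-|Av|^2.\qedhere
\]
\end{proof}

\paragraph{The covariance process.}
The facts recalled here can be found in~\cite[Section 2]{KL}. Let
\[
\Lambda_t(\theta)=\log\int\e^{\langle\theta,x\rangle-t|x|^2/2}\,d\mu(x).
\]
The measure $\mu_t$ has density
$\exp(\langle\theta_t,x\rangle-t|x|^2/2-\Lambda_t(\theta_t))$ with respect
to $\mu$, so it is $t$-uniformly log-concave, and its cumulants are the
derivatives of $\Lambda_t$ at $\theta_t$. When $t$ is fixed we write
\[
a=\nabla\Lambda_t,\qquad A=\nabla^2\Lambda_t,\qquad H_k=\partial_kA,
\qquad H_v=\sum_kv_kH_k.
\]
These are smooth functions of $\theta$. Under an expectation, functions of
$\theta$ are evaluated at $\theta_t$. For a Brownian motion $(B_t)$ in the
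filtration of the observations, one has
$dA_t=\sum_kH_k\,dB_{k,t}-A_t^2\,dt$. By It\^o's formula, $A_t^{-1}$ and
$\log\det A_t$ have respective drifts
\begin{equation}\label{eq:drifts}
\id+A^{-1}\Bigl(\sum_kH_kA^{-1}H_k\Bigr)A^{-1}
\qquad\text{and}\qquad
-\tr A-\frac12\tr\Bigl[A^{-1}\sum_kH_kA^{-1}H_k\Bigr].
\end{equation}
Suppose that $\mu$ is supported in the centered ball of radius $r$. Then
$A$ and the $H_k$ are bounded, and a lower bound on the density of $\mu_t$
gives $A_t\succeq\e^{-2r|\theta_t|-tr^2/2}\cov(\mu)$. Since
$\sup_{s\leq t}|\theta_s|$ has Gaussian tails,
$\sup_{s\leq t}\|A_s^{-1}\|$ has moments of all orders. The stochastic
integrals in both It\^o decompositions are thus martingales.

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
By~\eqref{eq:third} and~\eqref{eq:drifts}, the drift of $A_t^{-1}-t\,\id$
is at most $\frac2t(A_t^{-1}-t\,\id)$, and the drift of $\log\det A_t$ is
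at least $-\tr A_t-(n/t-\tr A_t)=-n/t$.
\end{proof}

\section{The covariance as a quadratic form}\label{sec:hardy}

Throughout this section $\mu$ is log-concave and $t>0$ is fixed. The next
estimate resembles Hardy's inequality. It replaces the pointwise bound
$1/t$ on $A$ by $8C_P(\mu)$, at the price of one derivative on the scale
$\sqrt t$ of the noise.

\begin{proposition}\label{prop:hardy}
For every locally Lipschitz vector field $p\colon\R^n\to\R^n$, with
Jacobian matrix $Dp$,
\[
\E\langle Ap,p\rangle\leq8\,C_P(\mu)\,\E\bigl[|p|^2+t\|Dp\|^2\bigr].
\]
\end{proposition}

\begin{proof}
Write $\rho=C_P(\mu)$ and $\mathcal H=\E[|p|^2+t\|Dp\|^2]$. We may assume
that $\mathcal H$ is finite and, by a cutoff, that $p$ has compact support.
Write $\theta_t=tX+\sqrt tZ$, with $Z$ a standard Gaussian vector
independent of $X$, and consider
\[
G=\langle X-a(\theta_t),p(\theta_t)\rangle.
\]
Then $\E[G\mid\theta_t]=0$ and $\E G^2=\E\langle Ap,p\rangle$. The idea is
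that $G$ is close to a function of $Z$, whereas polynomials of low degree
in $Z$ are close to functions of $\theta_t$, to which $G$ is orthogonal.

As a function of $(X,Z)$, the variable $G$ has gradients
\[
\nabla_XG=(\id-tA)p+t\,Dp^T(X-a),\qquad
\nabla_ZG=\sqrt t\,\bigl(-Ap+Dp^T(X-a)\bigr).
\]
We square and condition on $\theta_t$. The cross terms vanish, and
$0\preceq tA\preceq\id$ gives
\[
\E|\nabla_XG|^2\leq\mathcal H,\qquad\E|\nabla_ZG|^2\leq\mathcal H/t.
\]
Let $g(Z)=\E[G\mid Z]$ and $d=\lfloor1/(3\rho t)\rfloor$. Decompose
$g=g_0+g_1$, where $g_0$ is the orthogonal projection of $g$ onto the
polynomials of degree at most $d$ in Gaussian space. The Poincar\'e
inequality in the variable $X$ and the Hermite expansion of $g$ give
\begin{equation}\label{eq:split}
\E G^2\leq\rho\mathcal H+\E g_0(Z)^2+\E g_1(Z)^2,\qquad
\E g_1(Z)^2\leq\frac{\E|\nabla g(Z)|^2}{d+1}\leq3\rho\mathcal H.
\end{equation}

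It remains to bound $g_0$. The map $h\mapsto\E h(\,\cdot+\sqrt tX)$
preserves the top-degree part of a polynomial, so it is a bijection of the
polynomials of degree at most $d$. Let $h$ be the preimage of $g_0$, and
put $Y=Z+\sqrt tX=\theta_t/\sqrt t$. For every $k\geq0$ we have
$\E[\nabla^kh(Y)\mid Z]=\nabla^kg_0(Z)$, so the Poincar\'e inequality in
$X$ gives
\[
\E\|\nabla^kh(Y)\|^2-\E\|\nabla^kg_0(Z)\|^2
\leq\rho t\,\E\|\nabla^{k+1}h(Y)\|^2.
\]
For $k=0$ the left-hand side equals $\E(h(Y)-g_0(Z))^2$. We iterate, and
use $\E\|\nabla^kg_0(Z)\|^2\leq d^k\,\E g_0(Z)^2$ together with
$\rho td\leq1/3$, to get
\[
\E\bigl(h(Y)-g_0(Z)\bigr)^2
\leq\sum_{k=1}^d(\rho t)^k\,\E\|\nabla^kg_0(Z)\|^2
\leq\frac12\,\E g_0(Z)^2.
\]
Since $h(Y)$ is a function of $\theta_t$,
\[
\E g_0(Z)^2=\E[G\,g_0(Z)]=\E\bigl[G\,(g_0(Z)-h(Y))\bigr].
\]
By Cauchy--Schwarz, $\E g_0(Z)^2\leq\frac12\E G^2$. Inserting this
in~\eqref{eq:split} gives $\E G^2\leq8\rho\mathcal H$.
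\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Let $\alpha=C_P(\mu)t$. The Poincar\'e constant is subadditive under
convolution, so that of $\theta_t$ is at most $t(1+\alpha)$. As
$t\,\id\preceq A^{-1}$, this settles the case $\alpha\geq1/16$.

Assume $\alpha<1/16$. The density of $\theta_t$ is proportional to
$\exp(\Lambda_t(\theta)-|\theta|^2/(2t))$, and the associated Laplacian is
$Lh=\Delta h+\langle a-\theta/t,\nabla h\rangle$. Let $h$ be smooth with
compact support, and put $\beta=\E\langle A\nabla h,\nabla h\rangle$.
Bochner's formula reads
\[
\E(Lh)^2+\beta=\frac1t\,\E\bigl[|\nabla h|^2+t\|\nabla^2h\|^2\bigr].
\]
Proposition~\ref{prop:hardy} gives $\beta\leq8\alpha(\E(Lh)^2+\beta)$,
whence $\beta\leq16\alpha\,\E(Lh)^2$. Therefore
\[
(\E[u\,Lh])^2=(\E\langle\nabla u,\nabla h\rangle)^2
\leq16\alpha\,\E(Lh)^2\cdot\E\langle A^{-1}\nabla u,\nabla u\rangle.
\]
The functions $Lh$ are dense among the centered square-integrable functions
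(see~\cite{CFM}), and the result follows.
\end{proof}

For Theorem~\ref{thm:main} we need a variant for matrix fields. The weight
is moved to the right-hand side, and rotations of the second index cost
nothing. This freedom will dispose of the part of the derivative of
$A^{-1/2}$ that the cumulant bounds do not control.

\begin{lemma}\label{lem:matrix}
Let $F\colon\R^n\to\R^{n\times n}$ be smooth, with $\E\|F\|^2<\infty$. Let
$\Omega_1,\dots,\Omega_n$ be continuous fields of antisymmetric matrices,
and put $\nabla_kF=\partial_kF+F\Omega_k$. Then
\[
\E\|F\|^2\leq64\,C_P(\mu)\,
\E\Bigl[\|A^{-1/2}F\|^2+t\sum_k\|A^{-1/2}\nabla_kF\|^2\Bigr].
\]
\end{lemma}

\begin{proof}
Let $M=8C_P(\mu)$ and $R=(A+M\,\id)^{-1/2}$. We first show that
\begin{equation}\label{eq:dR}
t\sum_k|(\partial_kR)x|^2\leq\frac{|x|^2}{8M},\qquad x\in\R^n.
\end{equation}
With $R_s=(A+(M+s)\id)^{-1}$, we have
$R=\frac1\pi\int_0^\infty R_s\,s^{-1/2}\,ds$ and
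$\partial_kR_s=-R_sH_kR_s$. Moreover
$\|A^{1/2}R_s\|_{\op}^2\leq1/(4(M+s))$. By~\eqref{eq:third},
\[
t\sum_k|R_sH_kR_sx|^2
\leq\frac{t\sum_k|A^{-1/2}H_kR_sx|^2}{4(M+s)}
\leq\frac{2\,|A^{1/2}R_sx|^2}{4(M+s)}
\leq\frac{|x|^2}{8(M+s)^2}.
\]
Now~\eqref{eq:dR} follows from Minkowski's inequality and
$\frac1\pi\int_0^\infty(M+s)^{-1}s^{-1/2}\,ds=M^{-1/2}$.

Set $U=RF$ and $V=(UU^T)^{1/2}$. By the inequality of Araki and
Yamagami~\cite{AY}, the map $U\mapsto(UU^T)^{1/2}$ is $\sqrt2$-Lipschitz in
the Hilbert--Schmidt norm, so $V$ is locally Lipschitz. The value of this
map does not change if $U(\theta+se_k)$ is multiplied on the right by the
orthogonal matrix $\exp(s\Omega_k(\theta))$. Hence, almost everywhere,
\[
\|\partial_kV\|^2\leq2\|\partial_kU+U\Omega_k\|^2
\leq4\|(\partial_kR)F\|^2+4\|R\,\nabla_kF\|^2.
\]
We have $\|F\|^2=\tr(AV^2)+M\|V\|^2$ and $\|V\|=\|RF\|$. Applying
Proposition~\ref{prop:hardy} to each column of $V$, and then~\eqref{eq:dR}
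to each column of $F$, we obtain
\[
\E\|F\|^2\leq2M\,\E\|RF\|^2+4Mt\sum_k\E\|R\,\nabla_kF\|^2
+\frac12\,\E\|F\|^2.
\]
It remains to absorb the last term and to use $R^2\preceq A^{-1}$.
\end{proof}

\section{Proof of the inverse covariance bound}\label{sec:proof}

\paragraph{The upper bound.}
Let $\mu$ be isotropic and log-concave, and suppose first that it has
compact support. Fix a unit vector $e$ and set
\[
\phi(t)=\E\langle A_t^{-1}e,e\rangle.
\]
For fixed $t>0$, define the following functions of $\theta$:
\[
v=A^{-1}e,\qquad w=A^{-1/2}e,\qquad F=H_vA^{-1/2}.
\]
Then $\E|w|^2=\phi(t)$. By~\eqref{eq:drifts} and~\eqref{eq:symmetry},
\begin{equation}\label{eq:phi}
\phi(0)=1,\qquad\phi'(t)=1+\E\|F\|^2<\infty.
\end{equation}
We claim that $\E\|F\|^2\leq C_0\,\phi(t)$, with $C_0$ universal.

Let $T$ and $K$ be the third and fourth cumulants of the image of the
tilted measure under $x\mapsto A^{-1/2}(x-a)$. This image is isotropic and
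log-concave, so~\eqref{eq:k3} and~\eqref{eq:k4} hold at every $\theta$. For
any vector $y$ we have $T_y=A^{-1/2}H_{A^{-1/2}y}A^{-1/2}$. In particular,
\begin{equation}\label{eq:zero-order}
\|A^{-1/2}F\|^2=\|T_w\|^2\leq8|w|^2.
\end{equation}

Next we differentiate $F$. The identity $(A^{-1/2})^2=A^{-1}$ shows that
the symmetric part of $A^{1/2}\partial_k(A^{-1/2})$ is
$-\frac12A^{-1/2}H_kA^{-1/2}$. Let $-\Omega_k$ be its antisymmetric part,
so that
\[
\partial_k(A^{-1/2})+A^{-1/2}\Omega_k=-\tfrac12A^{-1}H_kA^{-1/2}.
\]
Also $\partial_kv=-A^{-1}H_kv$. In the notation of Lemma~\ref{lem:matrix},
and with $\nabla_yF=\sum_ky_k\nabla_kF$, we get
\[
\nabla_yF=\Bigl[\nabla^4\Lambda_t(v,y,\cdot,\cdot)-H_{A^{-1}H_yv}
-\tfrac12H_vA^{-1}H_y\Bigr]A^{-1/2}.
\]
For $y=A^{-1/2}e_k$, this becomes
\[
A^{-1/2}\,\nabla_{A^{-1/2}e_k}F=K_{w,k}-T_{T_kw}-\tfrac12T_wT_k.
\]
The first term is controlled by~\eqref{eq:k4}. For the other two,
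\eqref{eq:k3} gives
\[
\sum_k\|T_{T_kw}\|^2\leq8\sum_k|T_kw|^2\leq64|w|^2,\qquad
\sum_k\|T_wT_k\|^2\leq8\|T_w\|^2\leq64|w|^2.
\]
Since $t\,\id\preceq A^{-1}$ and $\nabla_yF$ is linear in $y$, it follows
that
\begin{equation}\label{eq:first-order}
t\sum_k\|A^{-1/2}\nabla_kF\|^2
\leq\sum_k\|A^{-1/2}\,\nabla_{A^{-1/2}e_k}F\|^2
\leq\bigl(\sqrt{72P}+12\bigr)^2|w|^2.
\end{equation}
Lemma~\ref{lem:matrix}, together with~\eqref{eq:KLS},
\eqref{eq:zero-order} and~\eqref{eq:first-order}, proves the claim with
$C_0=64P\,(8+(\sqrt{72P}+12)^2)$.

Let $C_1=C_0+1$. By~\eqref{eq:phi} we have $\phi\geq1$, and so
$\phi'\leq C_1\phi$. Thus $\phi(t)\leq\e^{C_1t}\leq1+2C_1t$ for
$t\leq1/C_1$. By Theorem~\ref{thm:monotone}, the function
$\phi(t)/t^2=(\phi(t)-t)/t^2+1/t$ is nonincreasing, so
$\phi(t)\leq\e\,(C_1t)^2$ for $t\geq1/C_1$. In both cases,
\[
\phi(t)\leq(1+2C_1t)^2.
\]

For a general $\mu$, condition on balls of growing radius and normalize.
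This gives compactly supported isotropic log-concave measures that converge
weakly to $\mu$. We realize them by random vectors that converge almost
surely, and use the same Brownian motion for all of them. For $t>0$ and a
polynomial $q$, the function $q(x)\e^{\langle\theta,x\rangle-t|x|^2/2}$ is
bounded and continuous, and depends continuously on $\theta$ in the uniform
norm. The covariance matrices at time $t$ therefore converge almost surely,
and Fatou's lemma gives the bound for $\mu$.

\paragraph{The lower bound.}
Consider the convex body
\[
\bigl\{(s,x,z)\in\R\times\R^N\times\R^m:\ |x|^2\leq s\leq m-|z|^2\bigr\}.
\]
Under its uniform measure, $(s,x)$ has density proportional to
$(1-s/m)_+^{m/2}\,\mathbf 1_{\{s\geq|x|^2\}}$. Let $m\to\infty$. By
dominated convergence, all moments of $(s,x)$ tend to those of
$(|Z|^2+E,Z)$, where $Z$ is standard Gaussian in $\R^N$ and $E$ is an
independent exponential variable of mean $2$.

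The body is invariant under orthogonal transformations of $x$ and of $z$.
It is therefore made isotropic by translating $s$ and rescaling each of the
three blocks. Let $(X_0,X',X'')$ be uniform on the isotropic image, and let
$e_0$ be the first coordinate vector. In the sense of moments,
\[
(X_0,X')\longrightarrow
\Bigl(\frac{|Z|^2+E-N-2}{\sqrt{2N+4}},\,Z\Bigr).
\]
Let $tX'+W_t'$ be the second block of $\theta_t$, and define
\[
b=\frac{tX'+W_t'}{1+t},\qquad
\ell=\frac{2\langle b,X'\rangle-|b|^2+N/(1+t)-N}{\sqrt{2N+4}}.
\]
Given $\theta_t$, the variable $\ell$ is an affine function of $X'$.
By~\eqref{eq:residual} and Jensen's inequality,
\[
\frac1{\E\langle A_t^{-1}e_0,e_0\rangle}
\leq\E\,\frac1{\langle A_t^{-1}e_0,e_0\rangle}\leq\E(X_0-\ell)^2.
\]
In the limit $m\to\infty$, the vector $X'-b$ becomes
$\tilde Z=(Z-W_t')/(1+t)$, a centered Gaussian vector with covariance
$(1+t)^{-1}\id$. Hence
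\[
\E(X_0-\ell)^2\longrightarrow
\frac{\E\bigl(|\tilde Z|^2-N/(1+t)+E-2\bigr)^2}{2N+4}
=\frac{N(1+t)^{-2}+2}{N+2}.
\]
The last expression tends to $(1+t)^{-2}$ as $N\to\infty$. This completes
the proof of Theorem~\ref{thm:main}.

\begin{remark}
The constant $2$ in Proposition~\ref{prop:third} is optimal. If the
right-hand side of~\eqref{eq:third} could be replaced by $c\,(A/t-A^2)$
with $c<2$ in all dimensions, we would obtain
$\phi(t)\leq t+\phi(1)\,t^c$ for $t\geq1$, in contradiction with
Theorem~\ref{thm:main}. For the same reason, the power $t^{-2}$ in
Theorem~\ref{thm:monotone} cannot be replaced by $t^{-c}$.
\end{remark}

\begin{remark}\label{rem:KLS}
Suppose that $\E A_1^{-1}\preceq D\,\id$ for all isotropic log-concave
measures in all dimensions. Then~\eqref{eq:KLS} holds with $P=5D^2$. To see
this we record the test function in an extra coordinate. We claim no
novelty for this device; compare the passage from cumulants to the
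Poincar\'e inequality in~\cite{BKL}.

By approximation, we may assume that $\mu$ is isotropic and
$\delta$-uniformly log-concave for some $\delta>0$, and that $f$ is smooth
with compact support. Write $f=\int f\,d\mu+\langle b,x\rangle+g$, with $g$
orthogonal to the affine functions, and let
$\tau=\E\var_{\mu_1}f\leq\int|\nabla f|^2d\mu$. Take independent copies
$X_1,\dots,X_N$ of $X$ and an independent symmetric exponential variable
$E$ of variance one, and put
\[
U=N^{-1/2}\sum_ig(X_i)+\varepsilon E.
\]
For large $N$ the vector $(U,X_1,\dots,X_N)$ is log-concave, since its
potential is the maximum of two convex functions. It becomes isotropic when
$U$ is rescaled. In the sum defining $U$, replace each $f(X_i)$ by its
conditional expectation given the observation of $X_i$, and keep the affine
terms. This predicts $U$ with mean square error $\tau+\varepsilon^2$.
By~\eqref{eq:residual}, letting $\varepsilon\to0$ gives
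$\int g^2d\mu\leq D\tau$. Moreover
$|b|^2/D\leq\E\langle A_1b,b\rangle\leq2\tau+2\int g^2d\mu$. Since
$D\geq1$, we conclude that $\var_\mu f\leq5D^2\tau$.
\end{remark}

\begin{remark}
Let $\mu$ be isotropic and log-concave, and let
$\lambda_{1,t}\leq\dots\leq\lambda_{n,t}$ be the eigenvalues of $A_t$.
By~\eqref{eq:k3}, $\|A^{-1/2}H_yA^{-1/2}\|^2\leq8\langle Ay,y\rangle$ for
every $y$. In the Fisher metric, the logarithm of each eigenvalue is thus
$\sqrt8$-Lipschitz, and $\log\det A$ is $\sqrt{8n}$-Lipschitz.
Theorem~\ref{thm:poincare} gives
\[
\var(\log\lambda_{k,t})\leq136\,Pt,\qquad
\var(\log\det A_t)\leq136\,Pnt.
\]
For small $t$ even the extreme eigenvalues are therefore close to
deterministic on the logarithmic scale, uniformly in the dimension. We do
not know the worst-case size of $\lambda_{1,t}$. Theorem~\ref{thm:main}
gives only $\E\lambda_{1,t}^{-1}\leq n(1+Ct)^2$, and it is natural to ask
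whether the factor $n$ can be replaced by a power of $\log n$.
\end{remark}

\end{document}
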